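# How Many Terms Does a GLMB Need? Exact Asymptotics for Crowded Scenes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multi-object filtering density is a generalized labeled multi-Bernoulli (GLMB) with one term per association hypothesis, but an approximation need not use those terms. We ask how close an arbitrary $K$-term GLMB can come to it in total variation. We answer this for the standard model with labeled multi-Bernoulli birth and a fixed number of scans, when the number of birth components and the clutter rate are multiplied by $n\to\infty$. We assume a detection probability bounded away from one and a square-integrability condition that holds in linear Gaussian models. With $K=e^{nR+o(n)}\to\infty$ terms, the smallest error converges to a number $D(R)$, which we characterize exactly. Subexponentially many terms do no better than one product density per label set. The error vanishes if and only if $R\ge R^*$, where $R^*$ is the least mutual information of an auxiliary single-object sensor that meets a covariance constraint. If $D(0)>0$ and the likelihood is bounded by a multiple of the clutter intensity, then averaging sampled hypotheses requires a strictly larger exponent. Under the same conditions, the $e^{o(n\log n)}$ heaviest hypotheses cannot improve on $D(0)$, however they are reweighted.**

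***Index Terms*—Labeled random finite set, conjugate prior, mixture approximation, soft covering, target tracking.**

## I. Introduction

A multi-object tracker must infer how many objects are present, and where, from detections of unknown origin. Vo and Vo [1] solved this problem in closed form for the standard model. They introduced the generalized labeled multi-Bernoulli (GLMB) densities and showed that both steps of the Bayes filter preserve them. Many trackers now rest on this result [2]. Its price is the number of terms, which is superexponential in the number of objects when their associations are ambiguous.

The definition of a GLMB in [1] is more permissive than the filter built on it. A term may be any product of single-object densities, weighted by any nonnegative function of the label set. The filter uses only those products that arise from association hypotheses. It is therefore natural to ask what the best GLMB with a given number of terms achieves, and whether hypotheses are good terms to use.

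Earlier approximation results optimize within narrower classes. Among truncations of the hypothesis sum, keeping the heaviest terms minimizes the $L_1$ norm of the discarded part [3]. These terms are found by ranked assignment [1], [3] or sought by Gibbs sampling [4]. Among densities with one product per label set, marginalization minimizes the Kullback–Leibler divergence [5]. The filter of [6] keeps a single labeled multi-Bernoulli term. These results do not determine the best error over all $K$-term GLMBs.

The closest mathematical work concerns random permutations. Han and Niles-Weed [7], and later Liang and Han [8], bound the divergence between a noisy permutation mixture and a single product measure, independently of the dimension. Harchaoui, Liu and Pal [9] obtain contiguity and Gaussian chaos limits for random matchings of two samples. Huang [10] shows that a noiseless uniform permutation needs $(1-3\varepsilon/2)n!+O(1)$ products at error $\varepsilon\le1/2$. He also derives a threshold and a variational formula for sampling it in many rounds. The general link between mixtures of products and mutual information is due to Wyner [11].

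This paper determines the limiting optimal error at every exponential size, for crowded scenes observed over a fixed number of scans. The model includes births, deaths, missed detections and clutter, subject to conditions (A1) and (A2) below. The error has a plateau: nothing is gained over one product per label set until the number of terms is exponential. It reaches zero at a finite exponent, given by a single-object optimization problem. Under a further bound on the likelihood, we show that ranking hypotheses and averaging sampled hypotheses are both exponentially suboptimal.

The proofs borrow two ideas. Soft covering comes from [11]–[13], and the control of a second moment by complex Gaussian variables comes from [7]. The main additional steps are a total variation limit for the full multi-scan filtering density, and matching upper and lower bounds on its approximation by products.

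Section II describes the model and the problem. Section III introduces the two operators that govern the answer, and Section IV states the main results. Section V treats approximations made of hypotheses. Section VI gives examples and Section VII concludes. The propositions are proved in the Appendix.

## II. Background

### A. GLMB densities

A labeled multi-object state $\mathbf X$ is a finite subset of $\mathbb X\times\mathbb L$ with distinct labels. As in [1], $\mathcal L(\mathbf X)$ is its label set, $\Delta(\mathbf X)$ is the indicator of distinct labels, and $h^{\mathbf X}=\prod_{\mathbf x\in\mathbf X}h(\mathbf x)$.

**Definition 1.** *A $K$-term GLMB is a probability density*
$$\hat{\boldsymbol\pi}(\mathbf X)=\Delta(\mathbf X)\sum_{c=1}^K w^{(c)}(\mathcal L(\mathbf X))\,[p^{(c)}]^{\mathbf X},$$
*where $w^{(c)}\ge0$ and each $p^{(c)}(\cdot,\ell)$ is a probability density on $\mathbb X$.*

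Conditional on its label set, such a density is a mixture of at most $K$ products. A $\delta$-GLMB with $K$ hypotheses is a special case.

### B. Crowded scenes

Let $\mathbb X$ and the observation space $\mathbb Z$ be closed subsets of Euclidean spaces. Fix the number $k$ of scans and a finite set $\mathbb S$ of *classes*. Each class has a birth time in $\{1,\dots,k\}$, a birth probability and a birth density. The label space is $\mathbb L=\mathbb S\times\{1,\dots,n\}$, and $s(\ell)$ is the class of $\ell$.

Independently for each label, an object is born as its class prescribes. It then survives with probability $p_S(x)$ and moves according to a Markov transition density. Its trajectory is $\tau_\ell=(x_{\ell,1},\dots,x_{\ell,k})$, with $x_{\ell,t}=\emptyset$ when it is absent. At each scan, a live object is detected with probability $p_D(x)$ and then yields a measurement with density $g(z|x)$. Clutter at scan $t$ is Poisson with intensity $n\kappa(t,\cdot)$, where $\kappa$ is integrable.

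Only $n$ varies. We call the case $n=1$ the *base model*, and there we identify labels with classes.

Tag each measurement with its scan, so that the data form one finite set $Z\subset\{1,\dots,k\}\times\mathbb Z$. Let $h_t(\tau)$ be the function on this space that equals $p_D(x_t)g(z|x_t)$ at $(t,z)$. It vanishes at other scans and when $x_t=\emptyset$. Put
$$\nu=\kappa+\sum_{s,t}\mathbb E\,h_t(\tau_s),\qquad a_t(\tau)=h_t(\tau)/\nu,\qquad \mathcal U=L^2(\nu).$$
Thus $n\nu$ is the intensity of $Z$. We assume throughout:

- **(A1)** $p_D\le\beta$ for some $\beta<1$.
- **(A2)** $\mathbb E\|a_t(\tau_s)\|_{\mathcal U}^2<\infty$ for all $s,t$.

Condition (A2) holds for linear Gaussian models with constant $p_S$, $p_D$ and nonsingular measurement noise. Where stated, we also use the following condition, which implies (A2):

- **(A3)** $g(z|x)\le C\kappa(t,z)$ for some $C$ and all $t,x,z$.

### C. The approximation problem

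Let $\mathbf X$ be the state at time $k$, let $L=\mathcal L(\mathbf X)$, and let $\boldsymbol\pi(\cdot|Z)$ be the filtering density. We study
$$e_n(K)=\inf_{\hat{\boldsymbol\pi}}\ \mathrm{TV}\big(\boldsymbol\pi(\cdot|Z),\hat{\boldsymbol\pi}\big),$$
where TV is half the $L_1$ distance and the infimum is over all $K$-term GLMBs. All parameters of $\hat{\boldsymbol\pi}$ may depend on $Z$, which is drawn from the model. Logarithms are natural.

## III. Measurements and Auxiliary Sensors

This section concerns the base model only. Let $r_s=\Pr(x_{s,k}\ne\emptyset)$, and let $\mu_s$ be the law of $x_{s,k}$ given that the object is alive. We write $p\varphi=\int\varphi\,dp$.

Let $\mathcal H$ be the real Hilbert space of families $\varphi=(\varphi_s)_{s:r_s>0}$ with
$$\mu_s\varphi_s=0,\qquad \|\varphi\|^2=\sum_s r_s\,\mu_s(\varphi_s^2)<\infty .$$
For $\varphi\in\mathcal H$ and $u\in\mathcal U$, put $\varphi(\mathbf X)=\sum_{(x,s)\in\mathbf X}\varphi_s(x)$ and $u(Z)=\sum_{z\in Z}u(z)$.

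### A. Variance explained by the measurements

**Definition 2.** *The operator $A$ on $\mathcal H$ is given by*
$$\langle\varphi,A\varphi\rangle=\sup_{u\in\mathcal U\setminus\{0\}}\frac{\mathrm{Cov}(\varphi(\mathbf X),u(Z))^2}{\mathbb E\,\mathrm{Var}(u(Z)\mid L)} .$$

This is the variance of $\varphi(\mathbf X)$ that an additive statistic of the measurements can explain. In particular, $A=0$ only if all such pairs of statistics are uncorrelated.

**Lemma 3.** *Definition 2 defines a positive semidefinite trace class operator with $\|A\|<1$.*

### B. Variance explained by an auxiliary sensor

Imagine a sensor that observes each live object separately, with no association uncertainty. It is described by the distribution of the single-object posteriors that it produces.

**Definition 4.** *An auxiliary sensor is a family $\rho=(\rho_s)$, where $\rho_s$ is the law of a random probability measure $p$ on $\mathbb X$ with mean $\mu_s$. Its rate $\mathcal I(\rho)$ and its operator $T_\rho$ are given by*
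$$\mathcal I(\rho)=\sum_s r_s\int \mathrm{KL}(p\|\mu_s)\,\rho_s(dp),\qquad
\langle\varphi,T_\rho\varphi\rangle=\sum_s r_s\int(p\varphi_s)^2\rho_s(dp).$$

The rate is the mutual information between the sensor output and the state, summed over classes with weights $r_s$. Jensen's inequality gives $0\preceq T_\rho\preceq I$.

## IV. Optimal GLMB Approximation

### A. The error at every exponent

Fix nested finite partitions of $\mathbb X$ that together generate its Borel sets. Let $\mathcal H_j\subset\mathcal H$ be the finite-dimensional space of families that are constant on the cells of the $j$th partition. Let $A_j$ be the compression of $A$ to $\mathcal H_j$. Let $\mathcal T_j(R)$ be the set of compressions of the operators $T_\rho$ with $\mathcal I(\rho)\le R$.

**Definition 5.** *For $R\ge0$, let $D(R)=\sup_jD_j(R)$, where*
$$D_j(R)=\inf_\sigma\ \mathrm{TV}\Big(\mathcal N(0,I-A_j),\ \int\mathcal N(m,I-T)\,\sigma(dm,dT)\Big)\tag{1}$$
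*and $\sigma$ ranges over probability measures on $\mathcal H_j\times\mathcal T_j(R)$.*

Projecting from $\mathcal H_{j+1}$ to $\mathcal H_j$ shows that $D_j(R)$ is nondecreasing in $j$.

**Proposition 6.** *Assume (A1) and (A2). If $K_n\to\infty$ and $n^{-1}\log K_n\to R<\infty$, then*
$$\mathbb E\,|e_n(K_n)-D(R)|\to0 .$$

In particular, $D$ does not depend on the partitions.

*Remark:* Formula (1) can be read through the normalized sums $n^{-1/2}\sum_{\ell\in L}\varphi_{s(\ell)}(x_\ell)$. Their limiting covariance is $I$ under the prior and $I-A$ under the posterior. A product whose factors are distributed according to $\rho$ gives them covariance $I-T_\rho$. About $e^{n\mathcal I(\rho)}$ such products are needed to cover the posterior.

### B. The plateau

**Proposition 7.** *Assume (A1) and (A2). Let $\alpha_i$ be the eigenvalues of $A$, and let $\xi_i$ be independent standard normal variables. Then*
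$$D(0)=\frac12\,\mathbb E\left|\prod_i(1-\alpha_i)^{-1/2}\exp\Big(-\frac{\alpha_i\xi_i^2}{2(1-\alpha_i)}\Big)-1\right|,$$
*which is positive if and only if $A\ne0$. This limiting error is attained by GLMBs that use only one product for each label set. If $L$ is deterministic, then $\mathbb E|e_n(1)-D(0)|\to0$.*

Thus, when the label set is known, $e^{n^{0.99}}$ freely chosen terms are asymptotically no better than one. The data reduce the variance of additive statistics, whereas mixing products that are close to the prior can only increase it.

### C. The critical exponent

**Proposition 8.** *Assume (A1) and (A2). The minimum*
$$R^*=\min\{\mathcal I(\rho):\ T_\rho\succeq A\}\tag{2}$$
*is attained and finite, and it is positive if and only if $A\neq0$. Moreover, $D(R)=0$ if and only if $R\ge R^*$.*

The terms of an optimal GLMB can therefore be built from the posteriors of a fictitious sensor. It is the least informative sensor that explains at least as much variance as the real measurements in every direction.

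## V. Approximation by Association Hypotheses

The *record* $O_\ell$ of a label consists of its lifetime and the measurements that it generated. A *hypothesis* specifies a record for every label, as the pair of a label set and an association history does in [1]. Given a hypothesis and $Z$, the posterior of $\mathbf X$ is a single product.

### A. Ranking

**Proposition 9.** *Assume (A1), (A3) and $A\ne0$, and let $\log K_n=o(n\log n)$. Let $\hat{\boldsymbol\pi}$ be any mixture of the $K_n$ hypotheses of largest posterior probability. Then*
$$\mathrm{TV}(\boldsymbol\pi(\cdot|Z),\hat{\boldsymbol\pi})\ge D(0)-o_P(1).$$

The ranking here is performed once, on the exact density at time $k$. It remains on or above the plateau at sizes far beyond $e^{nR^*}$, where the optimal error already vanishes.

### B. Sampling

In the base model, let $R_h$ be the sum over $s$ of the mutual information between $x_{s,k}\in\mathbb X\cup\{\emptyset\}$ and $O_s$.

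**Proposition 10.** *Assume (A1) and (A2). Let $\hat{\boldsymbol\pi}$ be the equally weighted average of $K_n$ hypotheses drawn independently from their posterior distribution, where $n^{-1}\log K_n\to R$. Its expected error tends to $0$ if $R>R_h$ and to $1$ if $R<R_h$. Moreover $R^*\le R_h<\infty$, and $R^*<R_h$ if (A3) holds and $A\ne0$.*

*Remark:* The filter of [4] reweights its samples, so Proposition 10 does not describe it. The lower bound in Proposition 6 applies to every choice of terms and weights.

## VI. Examples

In both examples $k=1$, there is one class, and all $n$ objects are present. We take $p_D=q\in(0,1)$ and $\int\kappa=\lambda>0$, and we put $\vartheta=q^2/(q+\lambda)$. The parameter $\gamma$ lies in $(0,1)$.

### A. Two resolution cells

Let the prior and the clutter be uniform on $[-1,1]$, and let $g(z|x)=(1+\gamma\,\mathrm{sgn}\,x\,\mathrm{sgn}\,z)/2$. Then $A$ has rank one, with eigenvector $\mathrm{sgn}$ and eigenvalue $\alpha=\vartheta\gamma^2$.

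Take the two half-intervals as the first partition. Any mixture on $\mathcal H_1$ extends to $\mathcal H_j$ by independent standard normal coordinates, so $D=D_1$. A two-point law with mean $\pm\sqrt t$ has divergence
$$\Upsilon(t)=\sum_{i\ge1}\frac{t^i}{2i(2i-1)}$$
from the uniform law on $\{\pm1\}$. Since $\Upsilon$ is increasing and convex, $\mathcal T_1(R)=\{t\in[0,1]:\Upsilon(t)\le R\}$.

The probability of a centered interval under $\mathcal N(m,1-t)$ is largest when $m=0$ and $t$ is maximal. Testing with such intervals shows that
$$R^*=\Upsilon(\alpha),\qquad D(R)=\mathrm{TV}\big(\mathcal N(0,1-\alpha),\,\mathcal N(0,1-\Upsilon^{-1}(R))\big)\quad(R\le R^*).$$
In comparison, $R_h=q\Upsilon(\gamma^2)$. For $q=\gamma=0.9$ and $\lambda=2$, we get $D(0)\approx0.062$, $R^*\approx0.118$ and $R_h\approx0.445$.

The plateau tends to $1$ as $\alpha\to1$. Increasing the clutter rate creates more hypotheses but lowers $R^*$.

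### B. A linear Gaussian model

Let the prior be $\mathcal N(0,1)$, let $g(\cdot|x)=\mathcal N(\gamma x,1-\gamma^2)$, and let $\kappa$ be $\lambda$ times the standard normal density. By Mehler's formula, the Hermite polynomials diagonalize $A$, with eigenvalues $\vartheta\gamma^{2i}$ for $i\ge1$. Then
$$-\tfrac12\log(1-\vartheta\gamma^2)\ \le\ R^*\ \le\ -\tfrac\vartheta2\log(1-\gamma^2)\ <\ -\tfrac q2\log(1-\gamma^2)=R_h .$$
For the lower bound, apply the constraint in (2) to $\varphi(x)=x$ and use the Gaussian rate–distortion function. For the upper bound, use the sensor that reports a draw from $g(\cdot|x)$ with probability $\vartheta$ and nothing otherwise. Its operator equals $A$.

## VII. Conclusion

Under (A1) and (A2), the best error of a GLMB in a crowded scene is asymptotically determined by the exponent of its size, through two operators of the base model. Exponentially many terms are needed to improve on one product per label set. Beyond a finite exponent, the error vanishes.

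These results count terms. They do not bound the cost of computing or storing the weights, and they give no rate of convergence in $n$. They also do not cover labeled Poisson birth, a growing number of scans, or scenes of bounded density. Whether the terms supplied by (2) lead to an efficient recursive filter remains open.

## Appendix

Put $a=\sum_ta_t$ and $B=\sum_{s,t}\mathbb E[a_t(\tau_s)\otimes a_t(\tau_s)]$. By (A2), $B$ is trace class. By (A1) and Cauchy–Schwarz, $(\int h_tu)^2\le\beta\int h_tu^2$, so $\|B\|\le\beta$.

Let $\mathcal V$ be the space of families $\chi=(\chi_s)$ of centered functions of $\tau_s$, with $\|\chi\|^2=\sum_s\mathbb E\chi_s^2<\infty$. Embed $\mathcal H$ in $\mathcal V$ by evaluating at $x_{s,k}$, with $\varphi_s(\emptyset)=0$. Then
$$\mathcal V=\mathcal V_0\oplus\mathcal H\oplus\mathcal V_2 .$$
Here $\mathcal V_0$ consists of the functions of existence at time $k$, and $\mathcal V_2$ of those with zero mean given $x_{s,k}$.

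For $u\in\mathcal U$, let $\chi^u$ be the centered version of $(\langle a(\tau_s),u\rangle)_s$. Its decomposition $\chi^u=\chi_0^u+F^*u+\chi_2^u$ defines an operator $F:\mathcal H\to\mathcal U$. This operator is Hilbert–Schmidt by (A2).

**Proof of Lemma 3:** Given the trajectories, $u(Z)$ has mean $\sum_s\chi_s^u$ plus a constant. Its conditional variance has expectation $\langle u,(I-B)u\rangle$. Hence $\mathrm{Cov}(\varphi(\mathbf X),u(Z))=\langle F\varphi,u\rangle$, and
$$\mathbb E\,\mathrm{Var}(u(Z)|L)=\langle u,(I-B)u\rangle+\|\chi_2^u\|^2+\|F^*u\|^2=:\langle u,\Gamma u\rangle .\tag{3}$$
So $\Gamma=\Gamma_0+FF^*$ with $\Gamma_0\succeq(1-\beta)I$, and $A=F^*\Gamma^{-1}F$. This is trace class, and $I-A=(I+F^*\Gamma_0^{-1}F)^{-1}$. □

We next approximate the likelihood. Under the *reference law*, with expectation $\mathbb E_0$, the trajectories have their prior law and $Z$ is an independent Poisson set of intensity $n\nu$. Define
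$$V_n(\chi)=n^{-1/2}\sum_\ell\chi_{s(\ell)}(\tau_\ell),\qquad W_n(u)=n^{-1/2}\Big(u(Z)-n\int u\,d\nu\Big).$$
Their finite-dimensional laws converge to those of independent isonormal processes $V$ and $W$. These are centered Gaussian processes whose covariance is the inner product.

A *cylinder function* is a bounded Lipschitz function of finitely many coordinates. For integrable $Y_n$ and $Y=Y(V,W)$, write $Y_n\rightsquigarrow Y$ if, for each $\varepsilon>0$, some cylinder function $\Phi$ satisfies
$$\limsup_n\mathbb E_0|Y_n-\Phi(V_n,W_n)|\le\varepsilon,\qquad \mathbb E_0|Y-\Phi(V,W)|\le\varepsilon .$$
Cylinder functions are dense in $L^1$. The definition is therefore equivalent to
$$\mathbb E_0|Y_n-\Phi(V_n,W_n)|\to\mathbb E_0|Y-\Phi(V,W)|\quad\text{for every cylinder function }\Phi .\tag{4}$$
This convergence is preserved by sums and by multiplication by cylinder functions. It implies uniform integrability.

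**Lemma 11.** *The true law of the trajectories and $Z$ has a density $Y_n$ relative to the reference law, and $Y_n\rightsquigarrow Y$. Here $Y$ is the density of the law under which $V$ is isonormal and, given $V$, the process $W$ is Gaussian with mean $u\mapsto V(\chi^u)$ and covariance $I-B$.*

*Proof:* First fix the trajectories. Enumerate the vectors $a_t(\tau_\ell)$ as $a_i$, and put
$$\bar a=1-\kappa/\nu,\qquad M_n=n^{-1/2}\Big(\sum_ia_i-n\bar a\Big),\qquad B_n=n^{-1}\sum_ia_i\otimes a_i .$$
Let $\zeta=(W'+\mathrm iW'')/\sqrt2$, where $W',W''$ are independent isonormal processes on $\mathcal U$. For bounded real $u$, consider
$$\mathcal E_n(u)=e^{-\sqrt n\int u\,d\nu}\prod_{z\in Z}\Big(1+\frac{u(z)}{\sqrt n}\Big),\qquad \mathcal E(u)=e^{W(u)-\|u\|^2/2},\qquad e^{\zeta(u)} .$$
Each of the three families has $L^2$ inner products $e^{\langle u,u'\rangle}$. Thus the closed real span of the $e^{\zeta(u)}$ maps isometrically onto the closed span of either of the other two.

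Differentiation in $u$ shows that this span contains
$$f_n(\zeta)=e^{-\sqrt n\,\zeta(\bar a)}\prod_i\Big(1+\frac{\zeta(a_i)}{\sqrt n}\Big).$$
It also shows that the inner product of $f_n$ with $e^{\zeta(u)}$ is $f_n(u)$, the value obtained by replacing $\zeta(\cdot)$ with $\langle u,\cdot\rangle$. Given the trajectories, $Z$ is a union of independent Poisson and Bernoulli sets, so $f_n(u)$ is also the true expectation of $\mathcal E_n(u)$. Generating functionals determine finite signed measures. Hence the image $Y_n$ of $f_n$ is the required density.

Now suppose that
$$M_n\to M\text{ in }\mathcal U,\qquad B_n\to B\text{ in trace norm},\qquad \max_i\|a_i\|^2/n\to0 .\tag{5}$$
A fourth-moment bound gives $\max_i|\zeta(a_i)|/\sqrt n\to0$ in probability. The map $a\otimes a\mapsto\zeta(a)^2$ extends to a linear contraction from symmetric trace class operators to $L^1$. Expanding the logarithm of $f_n$ therefore shows that $f_n$ converges in probability.

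Take $b>1$ with $b\beta<1$. The inequality $|1+w|^2\le\exp(2\,\mathrm{Re}\,w+|w|^2)$ and a Gaussian integral give, for large $n$,
$$\mathbb E|f_n|^{2b}\le\frac{\exp\big(b^2\langle M_n,(I-bB_n)^{-1}M_n\rangle\big)}{\det(I-bB_n)} .$$
This is bounded, so $f_n$ converges in $L^2$ to a limit $f$. Its image $Y_M$ in $L^2(W)$ satisfies
$$\mathbb E_0[Y_M\,\mathcal E(u)]=\lim_nf_n(u)=\exp\big(\langle M,u\rangle-\tfrac12\langle u,Bu\rangle\big).$$
Thus $Y_M$ is the density of the Gaussian process with mean $M$ and covariance $I-B$.

Approximate $f$ in $L^2$ by a finite sum $\sum_ic_ie^{\zeta(u_i)}$ with bounded $u_i$. By the isometries, $\sum_ic_i\mathcal E_n(u_i)$ and $\sum_ic_i\mathcal E(u_i)$ approximate $Y_n$ and $Y_M$ equally well in the limit. Moreover, $\mathcal E_n(u)$ is bounded in $L^2$, and $\log\mathcal E_n(u)=W_n(u)-\|u\|^2/2+o_P(1)$. Hence $\mathcal E_n(u)\rightsquigarrow\mathcal E(u)$, and so $Y_n\rightsquigarrow Y_M$.

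Finally let the trajectories be random. By (A2) and the law of large numbers, the last two conditions in (5) hold almost surely. By the central limit theorem in Hilbert space, $M_n$ converges in law, jointly with any finitely many coordinates of $V_n$. The limit satisfies $\langle M,u\rangle=V(\chi^u)$. Pass to a Skorokhod representation and apply (4) conditionally on the trajectories. The conditional expectations are at most $1+\sup|\Phi|$, so dominated convergence gives (4) unconditionally. □

From now on, fix $j$. Within each class, merge any $\mu_s$-null cell into a cell of positive measure. Define $v_s(x)\in\mathcal H_j$ by $\langle v_s(x),\varphi\rangle=\varphi_s(x)$. For a label set $L$, put
$$Q_L=\bigotimes_{\ell\in L}\mu_{s(\ell)},\qquad G_n=n^{-1/2}\sum_{\ell\in L}v_{s(\ell)}(x_\ell),\qquad \Lambda_m=\frac{d\mathcal N(m,I-A_j)}{d\mathcal N(0,I)} .$$
When $m$ is restricted to a compact subset of the range of $A_j$, the function $(m,y)\mapsto\Lambda_m(y)$ is bounded and Lipschitz.

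**Lemma 12.** *There are numbers $\varepsilon_j\to0$ with the following property. For each $j$ there are a compact subset $\mathcal K$ of the range of $A_j$ and $\mathcal K$-valued statistics $m_n=m_n(L,Z)$ such that*
$$d_n:=\big\|\boldsymbol\pi(\cdot|L,Z)-\Lambda_{m_n}(G_n)Q_L\big\|_1\quad\text{satisfies}\quad\limsup_n\mathbb E\,d_n\le\varepsilon_j .$$

*Proof:* Let $J_n=\mathbb E_0[Y_n|\mathbf X,Z]$ and $J_n^0=\mathbb E_0[Y_n|L,Z]$. The density of $\boldsymbol\pi(\cdot|L,Z)$ relative to $Q_L$ is $J_n/J_n^0$.

Under the reference law, the trajectories remain independent given $(\mathbf X,Z)$. By Lindeberg's theorem and the law of large numbers, the conditional law of finitely many coordinates of $V_n$ in $\mathcal V_2$ converges in probability to the isonormal law. The same holds for $\mathcal H\oplus\mathcal V_2$ given $(L,Z)$. Apply this to the cylinder approximations in Lemma 11. Since conditional expectation contracts $L^1$, we obtain
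$$J_n\rightsquigarrow J:=\mathbb E_0[Y\mid V|_{\mathcal V_0\oplus\mathcal H},W],\qquad J_n^0\rightsquigarrow J^0:=\mathbb E_0[Y\mid V|_{\mathcal V_0},W].$$

Under the law with density $Y$, the process $\tilde W(u)=W(u)-V(\chi_0^u)$ is independent of $V|_{\mathcal V_0}$. It has covariance $\Gamma$ by (3), and its covariance with $V(\varphi)$ is $\langle F\varphi,u\rangle$. Let $G$ be the vector representing $V$ on $\mathcal H_j$. By Gaussian regression, its law given $(V|_{\mathcal V_0},W)$ is $\mathcal N(m,I-A_j)$, where
$$\langle m,\varphi\rangle=\tilde W(\Gamma^{-1}F\varphi),\qquad\varphi\in\mathcal H_j .$$
This $m$ is orthogonal to $\ker A_j$, so it lies in the range of $A_j$. Consequently $J^0\Lambda_m(G)=\mathbb E_0[J\mid V|_{\mathcal V_0},G,W]$. By martingale convergence, this tends to $J$ in $L^1$ as $j\to\infty$.

Replace $m$ by its projection onto a ball $\mathcal K$ in the range of $A_j$, large enough that the added $L^1$ error is at most $1/j$. Let $m_n$ be the same function of $(V_n|_{\mathcal V_0},W_n)$. Then
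$$\mathbb E\,d_n=\mathbb E_0|J_n-J_n^0\Lambda_{m_n}(G_n)|\to\mathbb E_0|J-J^0\Lambda_m(G)|=:\varepsilon_j ,$$
and $\varepsilon_j\to0$. □

Call a sensor *cellwise* if each of its measures $p$ is proportional to $\mu_s$ within every cell. Making a sensor cellwise preserves the compression $T$ of its operator and does not increase its rate. For such a sensor,
$$T=\sum_sr_s\int(pv_s)\otimes(pv_s)\,d\rho_s,\qquad I-T=\sum_sr_s\int\mathrm{Cov}_p(v_s)\,d\rho_s .\tag{6}$$
Cellwise sensors form a weakly compact set on which $T$ and $\mathcal I$ are continuous. Hence $\mathcal T_j(R)$ is compact and equals $\bigcap_{\delta>0}\mathcal T_j(R+\delta)$.

A *test* is a smooth compactly supported function $\psi:\mathcal H_j\to[0,1]$. Put
$$S_\psi(R)=\sup\{\mathcal N(m,I-T)\psi:\ m\in\mathcal H_j,\ T\in\mathcal T_j(R)\}.$$
Compactness gives $S_\psi(R+\delta)\to S_\psi(R)$ as $\delta\downarrow0$.

**Lemma 13.** *The infimum in (1) is attained, and*
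$$D_j(R)=\sup_\psi\big[\mathcal N(0,I-A_j)\psi-S_\psi(R)\big].$$
*Moreover, $D_j(0)=\mathrm{TV}(\mathcal N(0,I-A_j),\mathcal N(0,I))$.*

*Proof:* The subprobability measures $\sigma$ on $\mathcal H_j\times\mathcal T_j(R)$ form a vaguely compact convex set. The function $(m,T)\mapsto\mathcal N(m,I-T)\psi$ is continuous and vanishes at infinity. Sion's minimax theorem [14] therefore exchanges $\sup_\psi$ and $\min_\sigma$ in
$$\mathcal N(0,I-A_j)\psi-\int\mathcal N(m,I-T)\psi\,d\sigma .$$
Adding mass to $\sigma$ cannot increase this expression. For a probability measure $\sigma$, its supremum over $\psi$ is the distance in (1). This proves the first assertion.

For the second, $\mathcal T_j(0)=\{0\}$, and the set $\{\Lambda_0\ge1\}$ is symmetric and convex. By Anderson's inequality [15], its $\mathcal N(m,I)$-probability is largest at $m=0$. Testing with this set shows that no mixture improves on $\mathcal N(0,I)$. □

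**Proof of Proposition 6:** Let $L_s$ be the set of labels of class $s$ in $L$. Call $L$ *typical* if $\big||L_s|/n-r_s\big|\le n^{-1/3}$ for all $s$, with $L_s$ empty when $r_s=0$. The true label set is typical with probability tending to one. Along typical sets, $G_n$ is asymptotically standard normal under $Q_L$. In Steps 1–4, the $o(1)$ terms are uniform over typical $L$ and $m\in\mathcal K$.

*Step 1: one product.* Let $\Pi=\bigotimes_{\ell\in L}p_\ell$, and reduce all measures to their cell probabilities. We claim that, uniformly in $\Pi$,
$$\mathrm{KL}(\Pi\|Q_L)\le nR'\quad\Longrightarrow\quad\Pi\,\psi(G_n-m)\le S_\psi(R')+o(1).\tag{7}$$
Put $b_n=n^{-1/2}\sum_\ell p_\ell v_{s(\ell)}$ and $C_n=n^{-1}\sum_\ell\mathrm{Cov}_{p_\ell}(v_{s(\ell)})$. The summands are bounded, so Lindeberg replacement gives
$$\Pi\,\psi(G_n-m)=\mathcal N(b_n-m,C_n)\psi+O(n^{-1/2}).$$
If $\|b_n\|\to\infty$, the right side tends to zero. Otherwise, pass to a subsequence along which $b_n$ and $m$ converge, and along which the empirical law of $(p_\ell)_{\ell\in L_s}$ converges to some $\rho_s$ for each $s$.

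The vectors $v_s$ of different classes lie in orthogonal subspaces, so boundedness of $b_n$ forces each $\rho_s$ to have mean $\mu_s$. Thus $\rho$ is a sensor with $\mathcal I(\rho)\le R'$, and $C_n\to I-T$ by (6). This proves (7).

*Step 2: lower bound.* Fix a test $\psi$ and $\delta>0$. Given a $K_n$-term GLMB and a typical $L$, let $\Pi_c$ be the cell law of its $c$th product. Call $c$ *large* if $\mathrm{KL}(\Pi_c\|Q_L)>n(R+2\delta)$, and put
$$E_L=\bigcup_{c\text{ large}}\Big\{\log\frac{d\Pi_c}{dQ_L}>n(R+\delta)\Big\}.$$
Markov's inequality gives $Q_L(E_L)\le K_ne^{-n(R+\delta)}\to0$. The variance of $\log(p/\mu_s)$ under $p$ is bounded on the simplex of cell probabilities. Chebyshev's inequality therefore gives $\Pi_c(E_L)=1-O(1/n)$ for every large $c$.

Consider the function
$$\Psi(\mathbf X)=1\{L\text{ typical}\}\,1\{\mathbf X\notin E_L\}\,\psi\big(G_n-m_n(L,Z)\big).$$
By (7) and the bound for large $c$, its integral under the GLMB is at most $S_\psi(R+2\delta)+o(1)$. Since $\Lambda_m$ is bounded, its integral under $\boldsymbol\pi(\cdot|Z)$ is at least
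$$\mathcal N(0,I-A_j)\psi-o(1)-\mathbb E\big[d_n+1\{L\text{ atypical}\}\,\big|\,Z\big].$$
The difference of the two integrals is a lower bound on the total variation distance. Letting $\delta\downarrow0$ and using Lemmas 12 and 13, we obtain
$$\limsup_n\mathbb E\,(D_j(R)-e_n(K_n))^+\le\varepsilon_j .\tag{8}$$

*Step 3: upper bound for $R>0$.* Fix $\eta>0$. Apply the random map $y\mapsto\sqrt\theta\,y+\sqrt{1-\theta}\,\xi$, with $\xi$ standard normal and $\theta<1$, to both measures in an optimal solution of (1). It does not increase their distance, and it replaces $A_j,T$ by $\theta A_j,\theta T$. All covariances are then at least $(1-\theta)I$, so the components depend continuously on their parameters in total variation.

Choosing $\theta$ near $1$, discretizing $\sigma$, and then choosing $\varepsilon$ small, we obtain a finite mixture
$$\Omega=\sum_{i=1}^d\sigma_i\,\mathcal N(b_i,\,I-\theta T_i-\varepsilon I),\qquad T_i\in\mathcal T_j(R),$$
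within $D_j(R)+\eta$ of $\mathcal N(0,I-A_j)$.

Fix $i$. Define a cellwise sensor $\rho'$ that uses the sensor of $T_i$ with probability $\theta$, reveals the cell with probability $2\varepsilon$, and otherwise reports nothing. Its compressed operator is $T'=\theta T_i+2\varepsilon I$. For small $\varepsilon$, its rate is less than $R$. For $b=b_i+m$, the function
$$w=\frac{d\mathcal N(b,\varepsilon I)}{d\mathcal N(0,T')}$$
is bounded and Lipschitz, uniformly in $m\in\mathcal K$.

Let $K'=\lfloor K_n/d\rfloor$. For $c\le K'$ and each label $\ell$, draw $p_{c,\ell}\sim\rho'_{s(\ell)}$ independently. These draws do not depend on $L$ or $Z$. Put
$$\Pi_c=\bigotimes_{\ell\in L}p_{c,\ell},\qquad H_c=n^{-1/2}\sum_{\ell\in L}p_{c,\ell}v_{s(\ell)},\qquad \hat P=\frac1{K'}\sum_cw(H_c)\,\Pi_c .$$

We first compute the mean of $\hat P$. Its density relative to $Q_L$ is $\mathbb E[w(H_1)\mid(x_\ell)]$, where $x_\ell$ is drawn from $p_{1,\ell}$. Every centered function of the cell is linear in $v_s(x)$. Comparing covariances by (6) gives $\mathbb E[pv_s\mid x]=T'v_s(x)$. Hence, given $(x_\ell)$, the vector $H_1$ is a sum of independent terms of order $n^{-1/2}$, with mean $T'G_n$ and covariance $T'-T'^2+o_P(1)$.

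For $H\sim\mathcal N(0,T')$ and $G=H+\xi'$, with $\xi'\sim\mathcal N(0,I-T')$ independent of $H$, the law of $H$ given $G$ is $\mathcal N(T'G,T'-T'^2)$. Reweighting this pair by $w(H)$ gives $G$ the law $\mathcal N(b,I-\theta T_i-\varepsilon I)$. By the central limit theorem, the density of $\mathbb E\hat P$ is therefore within $o(1)$ in $L^1(Q_L)$ of
$$\frac{d\mathcal N(b,I-\theta T_i-\varepsilon I)}{d\mathcal N(0,I)}(G_n).\tag{9}$$

Next we bound the deviation of $\hat P$ from its mean. Choose $R'$ with $\mathcal I(\rho')<R'<R$, and split each $\Pi_c$ according to whether $d\Pi_c/dQ_L\le e^{nR'}$. The part above this level has expected mass $o(1)$, by the law of large numbers for $\sum_\ell\log(dp_{c,\ell}/d\mu_{s(\ell)})(x_\ell)$. The part below it contributes a variance of at most $\|w\|_\infty^2e^{nR'}/K'\to0$ in $L^2(Q_L)$. Hence $\mathbb E\|\hat P-\mathbb E\hat P\|_1\to0$.

Take $m=m_n(L,Z)$, combine the $d$ measures $\hat P$ with weights $\sigma_i$, and normalize. The total mass is $1+o(1)$ in expected absolute value, so normalization costs $o(1)$. Multiply by the posterior probability of $L$, and use any one product when $L$ is atypical. The result is a GLMB with at most $K_n$ terms and the correct label distribution.

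The densities in (9) and $\Lambda_m$ are bounded and Lipschitz. By the central limit theorem, the distance between their $\sigma$-mixture and $\Lambda_m(G_n)Q_L$ tends to $\mathrm{TV}(\Omega,\mathcal N(0,I-A_j))$. Lemma 12 and $\eta\downarrow0$ now give
$$\limsup_n\mathbb E\,e_n(K_n)\le D_j(R)+\varepsilon_j .\tag{10}$$

*Step 4: upper bound for $R=0$.* Regard $m\in\mathcal K$ as a family $(m_s)$ of bounded centered functions. For large $n$, let $\Pi_m$ be the product with factors $(1+m_s/\sqrt n)\mu_s$. Its density relative to $Q_L$ is bounded in $L^2$ and equals $\exp(\langle m,G_n\rangle-\|m\|^2/2+o_P(1))$. By Lemma 13, its distance from $\Lambda_m(G_n)Q_L$ tends to
$$\mathrm{TV}(\mathcal N(m,I),\mathcal N(m,I-A_j))=D_j(0).$$
Use one term for each point of a finite $\eta$-net of $\mathcal K$. Assign the posterior probability of $L$ to the point nearest $m_n(L,Z)$. This adds at most $\eta$ to the limiting error. Since $K_n\to\infty$, (10) holds for $R=0$ as well.

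*Step 5: conclusion.* Inequalities (8) and (10) give $\limsup_n\mathbb E|e_n(K_n)-D_j(R)|\le3\varepsilon_j$. Let $j\to\infty$. □

**Proof of Proposition 7:** By Lemma 3, the product in the statement is the density of $\mathcal N(0,I-A)$ relative to the isonormal law. Its conditional expectation given the coordinates in $\mathcal H_j$ is $\Lambda_0$. Lemma 13 and martingale convergence give the formula. The density is identically one only if $A=0$.

The construction in Step 4 uses one product for each label set, and a diagonal choice of $j$ and $\eta$ attains $D(0)$. If $L$ is deterministic, then $m_n$ depends only on $Z$, and the single term $\Pi_{m_n}$ suffices. The lower bound (8) does not require $K_n\to\infty$. □

**Proof of Proposition 8:** We first find a feasible sensor of finite rate. In the base model, let $\rho^O_s$ be the law of the posterior of $x_{s,k}$ given $O_s$, conditional on existence at time $k$.

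Let $\hat\varphi$ be the expectation of $\varphi(\mathbf X)$ given all the records. Then $\mathbb E[\hat\varphi|L]=0$ and $\mathbb E\hat\varphi^2=\langle\varphi,T_{\rho^O}\varphi\rangle$. The measurements other than clutter are functions of the records, and the clutter is independent of everything else. Cauchy–Schwarz therefore gives
$$\langle F\varphi,u\rangle^2\le\langle\varphi,T_{\rho^O}\varphi\rangle\Big(\langle u,\Gamma u\rangle-\int\kappa u^2\Big).\tag{11}$$
Thus $A\preceq T_{\rho^O}$. By the chain rule, $\mathcal I(\rho^O)\le R_h$.

The mutual information between $\tau_s$ and $O_s$ is at most
$$\log(k+1)+\sum_t\big(\log2+\log^+|\nu|+\mathbb E\|a_t(\tau_s)\|^2\big),$$
where $|\nu|$ is the total mass of $\nu$. Indeed, there are at most $k+1$ lifetimes, and the output of each scan can be compared with $\frac12\delta_\emptyset+\frac12\nu/|\nu|$. Hence $R^*\le R_h<\infty$.

Any sequence of sensors is tight, because the means $\mu_s$ are fixed. Weak limits are sensors, and $\mathcal I$ is lower semicontinuous. The form $\langle\varphi,T_\rho\varphi\rangle$ is continuous in $\rho$ for bounded continuous $\varphi$, and such $\varphi$ are dense in $\mathcal H$. So the minimum in (2) is attained. A sensor of rate zero has $T_\rho=0$, so $R^*=0$ exactly when $A=0$.

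If $R\ge R^*$, then $\mathcal T_j(R)$ contains some $T\succeq A_j$. Taking $m\sim\mathcal N(0,T-A_j)$ in (1) gives $D_j(R)=0$ for every $j$.

Conversely, suppose that $D(R)=0$. By Lemma 13, for each $j$ some $\sigma$ makes the two measures in (1) equal. Their moment generating functions give
$$\int\exp\big(t\langle m,\varphi\rangle+\tfrac12t^2\langle\varphi,(A_j-T)\varphi\rangle\big)\,d\sigma=1\qquad(t\in\mathbb R,\ \varphi\in\mathcal H_j).$$
Let $t\to\infty$ and apply Fatou's lemma for a countable dense set of $\varphi$. This shows that $T\succeq A_j$ for $\sigma$-almost every $T$.

There is therefore a cellwise sensor $\rho^j$ of rate at most $R$ with $T_{\rho^j}\succeq P_jAP_j$, where $P_j$ is the projection onto $\mathcal H_j$. A subsequential weak limit has rate at most $R$ and satisfies $T_\rho\succeq A$. Hence $R\ge R^*$. □

**Proof of Proposition 9:** By the update formula of [1], the unnormalized weight of a hypothesis is a product over labels. The factor of a label is the prior expectation of the indicator of its lifetime, multiplied by $1-p_D$ for each miss and by $p_Dg/(n\kappa)$ for each detection. By (A3), a hypothesis with $i$ detections has weight at most $(C/n)^i$.

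Since $A\ne0$, some class $s$ can be detected at some scan $t$. For a suitable $c>0$, the set on which $\mathbb E\,h_t(\tau_s)\ge c\kappa>0$ has positive $\kappa$-measure. With probability tending to one it contains at least $c'n$ measurements, for a constant $c'\in(0,1)$.

A label of class $s$ assigned just one of these measurements has a factor of at least $c(1-\beta)^k/((k+1)n)$, for some lifetime. Any label assigned no measurement has a factor of at least $(1-\beta)^k/(k+1)$, for some lifetime.

Fix $\varepsilon\in(0,c')$ and put $i_0=\lfloor\varepsilon n/2\rfloor$. Assigning $i_0$ of these measurements to $i_0$ fixed labels in all possible ways gives $i_0!$ hypotheses, each of weight at least $e^{-O(n)}n^{-i_0}$. For large $n$, this weight exceeds $(C/n)^{\varepsilon n}$, and $i_0!>K_n$. So every retained hypothesis has fewer than $\varepsilon n$ detections. As $\varepsilon$ is arbitrary, there is a sequence $\varepsilon_n'\to0$ such that, with probability tending to one, all have at most $\varepsilon_n'n$ detections.

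All live labels of one class that were never detected have the same density. In Step 1, each limit $\rho_s$ is therefore a point mass. If $b_n$ stays bounded, its mean is $\mu_s$, so $T=0$. Consequently every retained product satisfies $\Pi\,\psi(G_n-m)\le S_\psi(0)+o(1)$, with no condition on its divergence. Step 2, with $E_L$ empty, gives (8) with $D_j(0)$ and with the error of $\hat{\boldsymbol\pi}$ in place of $e_n(K_n)$. Let $j\to\infty$. □

**Proof of Proposition 10:** Let $\Theta$ be the true hypothesis, let $\boldsymbol\pi_0$ be the prior density of $\mathbf X$, and put
$$\iota=\log\frac{\boldsymbol\pi(\mathbf X|\Theta,Z)}{\boldsymbol\pi(\mathbf X|Z)}=\log\frac{\boldsymbol\pi(\mathbf X|\Theta,Z)}{\boldsymbol\pi_0(\mathbf X)}-\log\frac{J_n}{\mathbb E_0[Y_n|Z]} .$$
The first term on the right is a sum over labels, independent and identically distributed within each class. It equals $nR_h+o_P(n)$.

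Both $J_n$ and $\mathbb E_0[Y_n|Z]$ are uniformly integrable under the reference law, by Lemma 11. Under the true law they are therefore tight, and each is below $\delta$ with probability at most $\delta$. So the second term is $O_P(1)$, and $\iota/n\to R_h$ in probability.

For every $y>0$,
$$\Pr(\iota>\log K_n+y)-e^{-y}\ \le\ \mathbb E\,\mathrm{TV}(\boldsymbol\pi(\cdot|Z),\hat{\boldsymbol\pi})\ \le\ \Pr(\iota>\log K_n-y)+\tfrac12e^{-y/2}.$$
These are the usual soft covering bounds [12], [13]. For the lower one, test with the set on which some sampled product exceeds $K_ne^y\boldsymbol\pi(\cdot|Z)$. For the upper one, split each product at $K_ne^{-y}\boldsymbol\pi(\cdot|Z)$ and bound the variance as in Step 3. Taking $y=\sqrt n$ proves the two limits.

We showed above that $R^*\le R_h<\infty$. Under (A3), since each object generates at most $k$ measurements,
$$\langle u,\Gamma u\rangle-\int\kappa u^2\le k\int(\nu-\kappa)u^2\le kC|\mathbb S|\int\kappa u^2 .$$
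By (11), $A\preceq\theta T_{\rho^O}$ with $\theta=kC|\mathbb S|/(1+kC|\mathbb S|)<1$. The sensor that uses $\rho^O$ with probability $\theta$, and otherwise reports nothing, is then feasible in (2). Hence $R^*\le\theta R_h$. If $A\ne0$, then $R^*>0$, and so $R^*<R_h$. □
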